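# Prescribed-time Control for Linear Systems in Canonical Form Via Saturated Measurements Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each state of an $n$-th order system in canonical form is measured only through a saturating function, such as the hyperbolic-tangent-like function of Ye and Song. We ask whether a time-varying linear combination of these bounded signals can regulate every initial state in a prescribed time $t_p$. The sensors are noise-free, satisfy a sector condition and have unit slope at the origin.

For a chain of $n\ge3$ integrators, every linear prescribed-time law with gains meromorphic at $t_p$ loses global convergence when its measurements saturate. Nevertheless, for every $n$ there are nonnegative, piecewise continuous gains of order $(t_p-t)^{-n}$ that achieve global regulation, with an input bounded along each solution. They require only a sector constant for the sensors, and they reject matched uncertainties of affine growth with unknown bounds. The exponent $n$ cannot be lowered. If memory is allowed, one saturated output suffices: every known, undisturbed, controllable and observable single-input single-output linear plant is globally stabilized in prescribed time by a linear sampled-data controller.

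## I. Introduction

Prescribed-time control brings every initial state to the origin at an instant chosen by the user. Since the work of Song, Wang, Holloway and Krstic [2], it has been developed through output feedback [3], parametric Lyapunov equations [4] and time-varying homogeneity [5]. Recent results treat bounded inputs semi-globally [6] and static output feedback with artificial delays [7]. Unbounded gains are known to be necessary for loops of linear growth [8], [9], and they cause sensitivity to noise [10]. The designs just cited assume sensors of unlimited range.

Ye and Song [1] proposed to reshape the feedback signal by the bounded function
$$h(x)=\frac{e^{ax}-e^{-bx}}{ae^{ax}+be^{-bx}},\qquad 0<b\le a. \tag{1}$$
For one integrator their law is $u=-kh(x)/(t_p-t)$, so a bounded measurement suffices for global regulation. In higher order, however, they apply $h$ to backstepping errors computed from the unsaturated states, and those states also enter the input directly. This leaves a question: *can the reshaped signals $h(x_1),\dots,h(x_n)$, multiplied by gains depending only on time, do the whole job?*

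Sensor saturation has been studied without a deadline. Kreisselmeier [11] globally stabilized controllable and observable plants by a nonlinear dynamic law that first drives the output out of saturation; see [12] for the multivariable case. Lin and Hu [13] obtained semi-global stabilization by linear output feedback when no zero lies in the open right half-plane. Kaliora and Astolfi [14] obtained asymptotic stabilization of feedforward systems from bounded signals. Sanchez and Moreno [15] studied a triple integrator controlled through the signs of its states. To our knowledge, global prescribed-time regulation of arbitrary order has not been obtained with feedback that is linear in saturated measurements.

Section II states the problem. Section III treats systems without uncertainties, Section IV proves the main result for uncertain systems, and Section V concludes. For the sensors of Definition 2, the contributions are as follows.

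- For $n\ge3$ integrators, saturation destroys the global convergence of every linear prescribed-time law whose gains are meromorphic at $t_p$. The threshold $n=3$ is exact.
- For every $n$, a memoryless law with precomputed, piecewise continuous gains achieves global regulation despite unknown sensor shapes and nonvanishing matched uncertainties of affine growth. Its gain order $(t_p-t)^{-n}$ is that of the unsaturated design in [1], and no smaller exponent works.
- A linear sampled-data controller globally stabilizes, in prescribed time, any known undisturbed minimal single-input single-output plant from its saturated output. No condition on poles or zeros is needed.

*Notations:* We write $s=t_p-t$ and $\mu=1/s$. The norm $\|\cdot\|$ is the maximum norm, and $\|w\|_m=\max_{j\le m}|w_j|$. The letter $C$ denotes a positive constant that may change between occurrences. For large integers $l$, set
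$$\delta_l=2^{-l},\qquad t_l=t_p-2\delta_l,\qquad I_l=[t_l,t_{l+1}).$$
Thus $I_l$ has length $\delta_l$.

## II. Preliminaries

### A. Problem Statement

Consider
$$\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=u+F(\mathbf x,t),\qquad |F(\mathbf x,t)|\le\theta\|\mathbf x\|+\bar d. \tag{2}$$
Here $F$ is continuous in $\mathbf x$ and measurable in $t$, and the constants $\theta,\bar d\ge0$ are unknown. This includes $F=\sum a_ix_i+d$ with unknown $a_i$ and bounded $d$. We study the law
$$u=-\sum_{i=1}^n k_i(t)h_i(x_i). \tag{3}$$
The gains are piecewise continuous, with finitely many jumps on each compact subinterval of $[0,t_p)$. For bounded continuous $h_i$, all solutions extend to $[0,t_p)$.

**Definition 1.** A closed loop is *prescribed-time convergent* if every solution tends to zero as $t\to t_p$. Following [1], it is *PT-GUAS* if $\|\mathbf x(t)\|\le\beta(\|\mathbf x(0)\|,\mu(t))$ for some $\beta\in\mathcal{KL}$.

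By the usual construction of a $\mathcal{KL}$ majorant, PT-GUAS follows from two properties: convergence is uniform on bounded sets of initial states, and $\|\mathbf x(t)\|\le C_T\|\mathbf x(0)\|$ on each $[0,T]$ with $T<t_p$.

### B. Hyperbolic-tangent-like Measurements

**Definition 2.** For $\nu\ge2$, the class $\mathcal S_\nu$ consists of the locally Lipschitz functions $h$ with $h(0)=0$, $h'(0)=1$ and
$$\nu^{-1}\min\{|x|,1\}\le h(x)\operatorname{sign}x\le\nu\min\{|x|,1\}.$$

Both (1) and the hard saturation belong to $\mathcal S_\nu$ for suitable $\nu$. Members need not be odd, monotone or invertible.

*Property 1: If $h\in\mathcal S_\nu$ and $p>0$, then $g(w)=h(pw)/\min\{p,1\}$ satisfies*
$$\nu^{-1}\min\{|w|,1\}\le g(w)\operatorname{sign}w\le\nu\max\{|w|,1\}. \tag{4}$$
*Moreover, $|g|\le\nu$ if $p\ge1$.*

*Proof:* The quotient $\min\{p|w|,1\}/\min\{p,1\}$ is at least $\min\{|w|,1\}$. It is at most $1$ if $p\ge1$, and at most $|w|$ otherwise. ∎

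We also need a standard high-gain estimate (cf. [5]) for the chain, indexed from its input,
$$\dot w_1=v+f,\qquad \dot w_j=w_{j-1}\quad(j\ge2). \tag{5}$$
Let $A_m$ be the matrix of the first $m$ equations under $v=-\sum_{j=1}^m\binom mjw_j$. Its only eigenvalue is $-1$. Fix $C_0\ge1$ such that $\|e^{A_m\tau}\|\le C_0e^{-3\tau/4}$ for all $m\le n$ and $\tau\ge0$. Then fix $\lambda$ and $\varepsilon_0$ with
$$\lambda\ge8nC_0,\qquad C_0\lambda^n2^{-\lambda/2}\le\tfrac12\,4^{-n},\qquad \varepsilon_0=\frac1{2^{n+3}C_0}. \tag{6}$$

**Lemma 1.** Let $\omega(t)>0$ be locally Lipschitz with $0\le\dot\omega\le\omega^2/\lambda$. In (5), let $|f|\le\bar f$ and
$$v=-\sum_{j=1}^m\binom mj\omega^j\gamma_j(t)w_j,\qquad |\gamma_j-1|\le\varepsilon_0.$$
Then $Z=\max_{j\le m}\omega^j|w_j|$ satisfies $|v|\le2^{m+1}Z$ and
$$Z(t)\le C_0e^{-\frac12\int_0^t\omega}Z(0)+2C_0\bar f.$$

*Proof:* The bound on $v$ is immediate. Put $z_j=\omega^jw_j$ and $d\tau=\omega\,dt$. Then $dz/d\tau=(A_m+\tilde A(\tau))z+(f,0,\dots,0)^\top$, where $\|\tilde A\|\le n/\lambda+2^n\varepsilon_0\le1/(4C_0)$. Apply variation of constants and Gronwall's inequality. ∎

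## III. Prescribed-time Control from Saturated Measurements without Uncertainties

### A. State Feedback with Meromorphic Gains

Call a gain *meromorphic* if, for $t$ near $t_p$, it equals a function meromorphic at $t_p$. Polynomials in $\mu$, as used in [2], are examples.

**Theorem 1.** Let $n\ge3$, $F\equiv0$ and $h_i\in\mathcal S_\nu$, and let $k_1,\dots,k_n$ be meromorphic.

1. If the linear law $u=-\sum k_ix_i$ is prescribed-time convergent, then under (3) there is a nonempty open set of initial states whose solutions do not tend to zero.
2. If every $h_i$ is the identity near zero, then (3) is not prescribed-time convergent, whatever the meromorphic gains.

*Proof:* We first show that $k_1$ dominates the other gains. We then exhibit an oscillation that cannot die out.

*Step 1: Pole orders.* Write $k_i\sim c_is^{-r_i}$ with $c_i\ne0$, and put $r_i=-\infty$ if $k_i$ vanishes near $t_p$. Let $q=\max\{n,\max_i(r_i+i-1)\}$. The operator $\partial_t^n+\sum k_i\partial_t^{i-1}$ sends $s^\zeta$ to $s^{\zeta-q}(\chi(\zeta)+O(s))$. The polynomial $\chi$ is nonzero, being a nontrivial combination of falling factorials of distinct degrees.

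Suppose that $r_1<q$. Then $\chi(0)=0$, and the Frobenius recursion gives a formal solution $1+\sum_{j\ge1}s^jp_j(\ln s)$, with polynomials $p_j$ of bounded degree. By the Hukuhara–Turrittin theorem [20, §19], every such formal solution of a linear equation with meromorphic coefficients is the asymptotic expansion, as $s\downarrow0$, of an actual solution. The real part of that solution tends to $1$, contrary to the hypothesis of item 1.

Hence $r_1=q$, and $k_i/k_1=O(s)$ for $i\ge2$. Near $t_p$, every solution under (3) therefore satisfies
$$x_1^{(n)}=-k_1(t)\big(h_1(x_1)+e(t)\big),\qquad |e(t)|\le E_0s, \tag{7}$$
with $E_0>0$ independent of the solution. Put $E=2\nu E_0$. For $t$ near $t_p$, the sign of $x_1^{(n)}$ is that of $-c_1x_1$ whenever $|x_1|\ge Es$.

The flow between two times in $[0,t_p)$ is a homeomorphism, so it suffices to find an open set of nonconvergent states at one late time. If $c_1<0$, take $x_1>Es$ and $x_2,\dots,x_n>0$; all coordinates then keep increasing. From now on assume $c_1>0$.

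*Step 2: A condition that reproduces itself.* Set
$$b_n=\frac1{4(n-1)!},\qquad \epsilon=\frac{b_n^2}{24},\qquad M=\frac{4E}{\epsilon},$$
and let $V$ be a large constant. For $z=x_1$ or $z=-x_1$, consider the condition
$$z\le-Ms,\qquad z^{(j)}\ge0\ \ (1\le j<n),\qquad W:=\tfrac12\dot z^2-z\ddot z\ge\tfrac12V^2. \tag{8}$$
At each time it defines a set with nonempty interior. Note that $\dot W=-zz^{(3)}$.

Suppose that a solution tends to zero and satisfies (8) at a sufficiently late time $t_a$. We claim that (8) holds for $-z$ at a later time.

Since $z,\dot z\to0$, we have $z=o(s)$. Thus $z$ reaches the curve $-Ms$. Until then $z^{(n)}>0$, so (8) is preserved. We may therefore assume $z(t_a)=-\Lambda$, where $\Lambda=Ms(t_a)$.

On $J=[t_a,t_a+4\Lambda/V]$, the relative change of $s$ is at most $4M/V$. Fix $V$ large and then require $t_a$ to be close to $t_p$. By (7) and $h_1'(0)=1$,
$$z^{(n)}=-k_1(t_a)(z+\tilde e),\qquad |\tilde e|\le\epsilon\Lambda,$$
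on $J$ whenever $|z|\le\Lambda$. Rescale $z$ and time so that $\Lambda=1$, $k_1(t_a)=1$ and $t_a=0$. If $v_0$ is the rescaled $V$, then $J=[0,4/v_0]$.

*Step 3: Crossing the origin.* Let $[0,t_b]\subset J$ be the maximal interval on which $z\le1-3\epsilon$ and $z^{(n-1)}\ge0$. On it, $z$ is increasing and convex. We claim that
$$z^{(n-1)}(t)>z^{(n-1)}(0),\qquad 0<t\le t_b. \tag{9}$$
This is clear while $z\le-\epsilon$. If $z$ passes $-\epsilon$, with velocity $v_1$, then convexity gives, throughout $[0,t_b]$,
$$z^{(n)}\ge-(z+\epsilon)\ge-(z+\epsilon)\dot z/v_1.$$
The integral of the last expression is $[(1-\epsilon)^2-(z+\epsilon)^2]/(2v_1)>0$. This proves (9).

As $n\ge3$, it follows that $\ddot z\ge\ddot z(0)$ on $[0,t_b]$. Hence
$$\dot z^2\ge\dot z(0)^2+2\ddot z(0)(z+1)\ge v_0^2\min\{z+1,1\},$$
so $t_b\le3/v_0$. By maximality and (9), $z(t_b)=1-3\epsilon$. All derivatives of orders $1,\dots,n-1$ are positive at $t_b$, and $v_b:=\dot z(t_b)\ge v_0$.

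We also have $v_b\ge b_n$. Indeed, if $z$ reaches $-1/2$ by time $1$, convexity gives $v_b\ge1/2$. Otherwise $z^{(n)}\ge1/4$ on $[0,1]$, which gives $v_b\ge b_n$.

After $t_b$, within $J$, we have $z^{(n)}\ge-2$ while $|z|\le1$. Thus $\dot z(t_b+t)\ge v_b-2t\ge v_b/2$ for $t\le6\epsilon/v_b$, as long as $z\le1$. This time interval lies in $J$. Therefore $z$ reaches $1$ while still increasing.

*Step 4: The next turning point.* Return to the original units. Since $z\to0$, the velocity has a first zero $t_d>t_b$, and Step 3 gives $z(t_d)\ge\Lambda\ge Ms(t_d)$.

On $[t_b,t_d]$ we have $z\ge Es$, so $z^{(n)}<0$. Starting from positive values, $z^{(n-1)},\dots,\ddot z,\dot z$ therefore vanish in this order, and each remains nonpositive afterwards. Let $t_c$ be the zero of $\ddot z$. On $[t_c,t_d]$ we have $z>0$ and $z^{(3)}\le0$, so
$$W(t_d)\ge W(t_c)=\tfrac12\dot z(t_c)^2\ge\tfrac12\dot z(t_b)^2\ge\tfrac12V^2.$$
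Thus $-z$ satisfies (8) at $t_d$, as claimed.

Iteration gives increasing times at which alternately $x_1\le-Ms$ and $x_1\ge Ms$. By continuity they can accumulate only at $t_p$. This contradicts $x_1=o(s)$ and proves item 1.

*Step 5: Item 2.* Suppose that all solutions converge, and that $h_i(x)=x$ for $|x|\le r$. The closed sets
$$\{\mathbf x(0):\|\mathbf x(t)\|\le r\text{ for all }t\in[t_l,t_p)\}$$
cover $\mathbf R^n$, so one has interior by Baire's theorem. The linear loop then converges from an open set of states at time $t_l$, and hence from all states. Item 1 gives a contradiction. ∎

**Remark 1.** Theorem 1 applies to (1) however small $a$ and $b$ are. It does not concern the backstepping law of [1], which is not of the form (3). It is a prescribed-time, sensor-side counterpart of the results of Fuller [16] and Sussmann and Yang [17] on saturated inputs. Its mechanism resembles Anosov's instability of relay systems of relative degree at least three [18].

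**Example 1.** The restriction $n\ge3$ is necessary. For $n=1$, the law $u=-\mu h_1(x_1)$ converges, as the time change $\tau=-\ln s$ shows. For $n=2$, take
$$u=-\mu^8h_1(x_1)-\mu^6h_2(x_2).$$
Put $\mathcal E=\frac12s^8x_2^2+\int_0^{x_1}h_1$ and $D=s^2x_2h_2(x_2)$. Then $\dot{\mathcal E}\le-D$, so $x_1$ and $s^4x_2$ are bounded.

With constants depending on the solution, both $\int_0^{x_1}h_1$ and $x_1h_1$ are therefore comparable to $x_1^2$, and $s^6x_2^2+s^2h_2^2\le CD$. Young's inequality gives, for some $c>0$,
$$\frac{d}{dt}(s^6x_1x_2)=-6s^5x_1x_2+s^6x_2^2-\mu^2x_1h_1-x_1h_2\le-c\mu^2x_1^2+CD.$$
For small $\epsilon>0$, the function $\mathcal V=\mathcal E+\epsilon s^6x_1x_2$ is comparable to $\mathcal E$ and satisfies $\dot{\mathcal V}\le-c'\mu^2\mathcal V$ with $c'>0$. Thus $\mathcal E\le Ce^{-c'\mu}$, and $\mathbf x$ and $u$ tend to zero.

### B. Prescribed-time Output Feedback Controller

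A controller with memory can accumulate the input needed to hold the output near zero, as in delta modulation. The accumulated signal then replaces the missing measurement. Like [11], the construction below desaturates the output before applying a deadbeat correction, but it involves no test or decision.

**Theorem 2.** Let $\dot{\mathbf x}=A\mathbf x+Bu$, $y=\mathbf c^\top\mathbf x$ be a known, controllable and observable single-input single-output plant. Given $\nu$ and $t_p$, there are sampling times $\tau_i\uparrow t_p$ and piecewise continuous functions $G_i$ such that
$$u(t)=\sum_{\tau_i\le t}G_i(t)\,h(y(\tau_i))$$
makes the plant state PT-GUAS, with $u(t)\to0$, for every $h\in\mathcal S_\nu$.

*Proof:* We use two elementary facts, valid for small $\Delta>0$.

First, any state can be steered to any other in time $\Delta$ by an input linear in the two endpoints, with state and input bounded by $C\Delta^{-n}$ times the larger endpoint norm. This follows from Hermite interpolation in controllable canonical coordinates.

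Second, the matrix with rows $\mathbf c^\top e^{Aj\Delta}$, $1\le j\le n$, has an inverse of norm at most $C\Delta^{1-n}$. Indeed, the successive difference quotients of its rows converge to the rows of the observability matrix.

*Step 1: The controller.* Use $u=0$ before $t_{l_0}$, where $l_0$ is large. On $I_l$, put
$$N=2^{(n+1)l^2},\qquad \Delta=\frac{\delta_l}{(n+1)N}.$$
Write $\mathbf x(t)=e^{A(t-t_l)}\mathbf x(t_l)+\boldsymbol\chi(t)$. The forced response $\boldsymbol\chi$ is known to the controller. Fix $\mathbf b$ with $\mathbf c^\top\mathbf b=1$, and set $p_0=0$.

For $0\le i<nN$, measure $h(y_i)$, where $y_i=y(t_l+i\Delta)$, and put
$$p_{i+1}=p_i+h(y_i)/\nu.$$
During the next sampling period, steer $\boldsymbol\chi$ from $-p_i\mathbf b$ to $-p_{i+1}\mathbf b$.

After these $nN$ periods, solve $\mathbf c^\top e^{AjN\Delta}\hat{\mathbf x}=p_{jN}$, $1\le j\le n$. Use the rest of $I_l$ to steer $\boldsymbol\chi$ to $-e^{A\delta_l}\hat{\mathbf x}$. All these operations are causal and linear in the measurements.

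*Step 2: Convergence.* Let $X_l=\|\mathbf x(t_l)\|$. Since $y_i=\mathbf c^\top e^{Ai\Delta}\mathbf x(t_l)-p_i$,
$$|y_{i+1}|\le|y_i|-\nu^{-2}\min\{|y_i|,1\}+C\Delta X_l.$$
Hence $|y_i|,|p_i|\le CX_l$. It follows that $|y_{i+1}|\le(1-\varrho)|y_i|+C\Delta X_l$ with $\varrho=1/(C(1+X_l))$. Using $e^{-\varrho N}\le1/(\varrho N)$, we obtain
$$|y_i|\le C(1+X_l)X_l/N,\qquad i\ge N.$$

Now $\mathbf x(t_{l+1})=e^{A\delta_l}(\mathbf x(t_l)-\hat{\mathbf x})$ and $y_{jN}=\mathbf c^\top e^{AjN\Delta}(\mathbf x(t_l)-\hat{\mathbf x})$. For $l_0$ large, depending only on the plant, $\nu$ and $t_p$, this gives
$$X_{l+1}\le2^{nl}X_l\min\{1,(1+X_l)/N\}.$$
The first entry of the minimum yields $X_l\le2^{nl^2}X_{l_0}$. The second then yields $X_{l+1}\le2^{nl-l^2}(1+X_{l_0})X_l$. Thus $X_l\le C2^{-l^3/4}$, uniformly on bounded sets of initial states.

On $I_l$, both state and input are at most $2^{O(l^2)}X_l$. They therefore tend to zero, and both properties stated after Definition 1 hold. ∎

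## IV. Prescribed-time Control from Saturated Measurements with Uncertainties

We return to the memoryless law (3) and the uncertain system (2). Reverse the indices by setting $\xi_j=x_{n+1-j}$, $\hat h_j=h_{n+1-j}$ and $\hat k_j=k_{n+1-j}$. The *nominal gain* is
$$\hat k_j=\binom nj(\lambda\mu)^j. \tag{10}$$
By Lemma 1, it regulates the pure chain with unsaturated measurements. By Theorem 1, it fails with saturated measurements when $n\ge3$. We repair it by replacing it on some of the intervals $I_l$.

### A. Gain Schedule on One Interval

The idea is to push the last variable of a subchain slightly towards zero, quickly reset the preceding variables, and repeat. The same schedule must handle large states, which saturate the sensors, and small states, which experience the full linear gain.

Given $R>0$ and $0<\delta\le1$, put $\ell_j=\max\{1,R\delta^j\}$. For a piecewise continuous schedule $\kappa=(\kappa_1,\dots,\kappa_n)$, close (5) in either of two ways:
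$$\text{(S)}\quad v=-\sum_j\frac{\kappa_j}{\ell_j}g_j(w_j),\qquad\qquad \text{(L)}\quad v=-\sum_j\kappa_j\gamma_j(t)w_j.$$
In (S), the $g_j$ are arbitrary continuous functions satisfying (4), with $|g_j|\le\nu$ whenever $\ell_j>1$. In (L), the $\gamma_j$ are measurable. Let $C_1=2C_0+1$.

**Lemma 2.** Let $1\le m\le n$, $M\ge1$ and $\eta,T\in(0,1]$. There are $\varepsilon\in(0,\varepsilon_0]$ and $L\ge1$, depending only on these data, $n$ and $\nu$, with the following property.

For every $R>0$ and $\delta\le\varepsilon$, there is a schedule of duration $T_*\le T$, with $0\le\kappa_j\le L\ell_j$ and $\kappa_j=0$ for $j>m$. Under either (S) or (L), if $|f|\le\varepsilon$, $|\gamma_j-1|\le\varepsilon$ and $\|w(0)\|_m\le M$, then $\|w(T_*)\|_m\le\eta$ and
$$|w_m|\le C_1M,\qquad \|w\|_m\le L,\qquad |v|\le L\quad\text{on }[0,T_*]. \tag{11}$$

*Proof:* We use induction on $m$. For $m=1$, omit all statements about the preceding variables.

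*Step 1: A pulse.* The function $\psi(y)=e^{-y}\sum_{j=0}^{m-1}y^j/j!$ decreases strictly from $1$ to $0$ on $[0,\infty)$. Choose, in this order,
$$\rho=\frac{\eta}{24\nu M},\qquad c=\frac13\min\Big\{\frac{2^{-m}\rho\eta}{6\nu},\ \frac{(1-\psi(\rho))\eta}{3}\Big\},$$
$$N=\lceil2M/c\rceil,\qquad \Delta=\frac T{2N},\qquad \alpha=\frac{m!\,\rho}{\Delta^m}.$$
Note that $c\le\eta/24$. A *pulse* is the following schedule on $[0,\Delta]$.

- If $\ell_m=1$, set $\kappa_m=\alpha$ and all other gains to zero.
- If $\ell_m>1$, set $\kappa_j=\binom mj\omega^j$ for $j\le m$, where $\bar\omega=(\alpha\ell_m)^{1/m}$ and
$$\omega(t)=\begin{cases}\min\{\bar\omega,\ \lambda/(\Delta/2-t)\},&t<\Delta/2,\\ \bar\omega,&t\ge\Delta/2.\end{cases}$$

In both cases $\sum_j\kappa_j\le2^m(1+\alpha)\ell_m$, and $\ell_m\le\ell_j$ for $j\le m$.

We claim that there are $\beta\in(0,c]$ and $L_0$, independent of $R$ and $\delta$, such that the following holds whenever $\varepsilon\le\min\{\beta,\varepsilon_0\}$. If $|w_m(0)|\le2M$ and $\|w(0)\|_{m-1}\le\beta$, then the pulse satisfies (11) with $L=L_0$, and
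$$|w_m(\Delta)|\le\max\{|w_m(0)|-2c,\ \eta/2\}. \tag{12}$$
Below, $o(1)$ denotes a quantity tending to zero with $\beta$, uniformly in $R$, $\delta$ and the admissible solutions.

*Step 2: Loop (S), and loop (L) with $\ell_m=1$.* In these cases
$$w_m^{(m)}=-a(t)g+o(1),$$
where $g$ is $g_m(w_m)$ or $\gamma_mw_m$, and satisfies (4). Here $0\le a(t)\le\alpha$, with $a(t)=\alpha$ on $[\Delta/2,\Delta]$.

To justify the remainder in (S) when $\ell_m>1$, note that $\ell_j\ge\ell_m/\delta$ and $|g_j|\le\nu$ for $j<m$. Those terms therefore contribute at most $2^m\nu(1+\alpha)\delta$.

Taylor's formula gives
$$w_m(t)=w_m(0)-\int_0^t\frac{(t-\tau)^{m-1}}{(m-1)!}\,a(\tau)g\,d\tau+o(1).$$
While $|w_m|\le3M$, the integral has modulus at most $3\nu M\rho=\eta/8$. Thus, for small $\beta$, we have $|w_m(t)-w_m(0)|\le\eta/6$ throughout. This bounds $v$, and then the preceding variables, as required in (11).

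If $|w_m(0)|\le\eta/3$, then (12) follows. Otherwise $w_m$ keeps its sign and $|g|\ge\eta/(6\nu)$. The second half of the integral shows that $|w_m|$ decreases by at least $2^{-m}\rho\eta/(6\nu)-o(1)\ge2c$.

*Step 3: Loop (L) with $\ell_m>1$.* Here $\rho/\Delta\le\omega(0)\le2\lambda/\Delta$, and Lemma 1 gives
$$Z(t)\le C_0e^{-\frac12\int_0^t\omega}\,\omega(0)^m|w_m(0)|+o(1).$$
Since $\omega(t)\ge\omega(0)$, this proves (11), with constants independent of $\bar\omega$.

If $\bar\omega\Delta>2\lambda$, then $\int_0^\Delta\omega\ge2\lambda$, so
$$|w_m(\Delta)|\le C_0e^{-\lambda}|w_m(0)|+o(1)\le\tfrac12|w_m(0)|+o(1).$$
Otherwise $\omega\equiv\bar\omega$, and $\bar\omega\Delta$ lies in the compact interval $[\rho,2\lambda]$. The unperturbed equation is $(\partial_t+\bar\omega)^mw_m=0$. Continuous dependence gives
$$w_m(\Delta)=\psi(\bar\omega\Delta)w_m(0)+o(1).$$
Both estimates imply (12) for small $\beta$, on separating the cases $|w_m(0)|\le\eta/3$ and $|w_m(0)|>\eta/3$. The claim is proved.

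*Step 4: Concatenation.* Fix $\beta$ and $L_0$, and put $M'=\max\{M,L_0\}$. Let a *reset* be the schedule given by the induction hypothesis for $m-1$, with initial bound $M'$, accuracy $\beta$ and duration at most
$$\min\Big\{\frac{\beta}{C_1M'},\ \frac{T}{2N+2}\Big\}.$$
During a reset, $|\dot w_m|=|w_{m-1}|\le C_1M'$. Thus $w_m$ changes by at most $\beta$. Choose $\varepsilon$ small enough for both the pulse and the reset.

Apply one reset, followed by $N$ repetitions of a pulse and a reset. Every pulse starts under the hypotheses of the claim. By (12), each repetition replaces $|w_m|$ by at most $\max\{|w_m|-c,\eta\}$.

Since $Nc\ge2M$, the final state satisfies $\|w\|_m\le\eta$. The total duration is at most $T$. The gain bounds and (11) follow from those for pulses and resets. ∎

The bounds (11) also hold on any initial subinterval on which the hypotheses hold, since the solution can be continued with $f=0$ and $\gamma_j=1$.

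Apply Lemma 2 with $m=n$, $M=T=1$, $\eta=4^{-n}/3$ and $\delta=\delta_l$. Extend the schedule by zero to $[0,1]$. The *block* $\mathcal B(l,R)$ is the gain on $I_l$ given by
$$\hat k_j(t)=\delta_l^{-j}\kappa_j\Big(\frac{t-t_l}{\delta_l}\Big),\qquad\text{so that}\qquad 0\le\hat k_j\le L\max\{R,\delta_l^{-n}\}. \tag{13}$$
Define $E_l=\max_j\delta_l^{-j}|\xi_j(t_l)|$.

**Lemma 3.** There are $\varepsilon$ and $L$, depending only on $n$ and $\nu$, with the following property. Let $h_i\in\mathcal S_\nu$, and choose $r_h>0$ such that $|h_i(x)-x|\le\varepsilon|x|$ for $|x|\le r_h$. Suppose that $P>0$ and
$$\delta_l\le\varepsilon,\qquad 4\theta L\delta_l\le\varepsilon,\qquad 2\bar d\le\varepsilon P,\qquad E_l\le P.$$
Suppose also that one of the following holds:

- (a) the gain on $I_l$ is $\mathcal B(l,P)$;
- (b) $2LP\delta_l\le r_h$, and the gain on $I_l$ is either (10) or any block $\mathcal B(l,R)$.

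Then $|u|\le LP$ and $|\xi_j|\le LP\delta_l^j$ on $I_l$, and $E_{l+1}\le2^{-n}P$.

*Proof:* Use the time $\sigma=(t-t_l)/\delta_l$ and the variables
$$w_j=\frac{\xi_j}{P\delta_l^j},\qquad v=\frac uP,\qquad f=\frac FP.$$
They satisfy (5), with $\|w(0)\|\le1$. While $\|w\|\le2L$, we have $\|\mathbf x\|\le2LP\delta_l$ and hence $|f|\le\varepsilon$. During that time, case (a) gives loop (S), by Property 1. Case (b) gives loop (L), with $|\gamma_j-1|\le\varepsilon$.

For a block, apply Lemma 2. If $\varepsilon\le\eta$, then $\|w\|\le3\eta=4^{-n}$ during the final period of zero gain.

For (10), apply Lemma 1 with $\omega=\lambda/(2-\sigma)$. Since $\omega\ge1$ and $Z(0)\le\lambda^n$, it bounds $\|w\|$ and $|v|$ by constants. By (6), for small $\varepsilon$,
$$\|w(1)\|\le C_0\lambda^n2^{-\lambda/2}+2C_0\varepsilon\le4^{-n}.$$

Choose $L$ to dominate all these bounds. Then $\|w\|$ never reaches $2L$, so the estimates hold on all of $[0,1]$. Finally, $E_{l+1}\le2^nP\|w(1)\|\le2^{-n}P$. ∎

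### B. Prescribed-time State Feedback Controller

Put $U=2\nu\lambda^n$, $Y=4U+5$ and $l_q=q!$. Fix $q_0\ge3$ such that $\delta_{l_{q_0}}\le\min\{\varepsilon,t_p/2\}$. For each $q\ge q_0$, the $q$-th *sweep* consists of the blocks
$$\mathcal B(l,R_l),\qquad R_l=\max\{Y2^{n(2l_q-l)},\ l_q\},\qquad l_q\le l<2l_q. \tag{14}$$
At all other times, use the nominal gain (10). The resulting gains depend only on $n$, $\nu$ and $t_p$.

**Theorem 3.** For every $n\ge1$, these gains satisfy $0\le k_i(t)\le\bar k\mu^n$, where $\bar k=\bar k(n,\nu,t_p)$. Consider (2) and (3) with any $h_i\in\mathcal S_\nu$ and any $\theta,\bar d\ge0$.

1. For every $r>0$ there is a constant $C$, which may also depend on the sensors, $\theta$ and $\bar d$, such that all solutions with $\|\mathbf x(0)\|\le r$ satisfy
$$|x_i(t)|\le C(\bar d+s^n)s^{n+1-i},\qquad |u(t)|\le C(\bar d+s^n),\qquad 0\le t<t_p. \tag{15}$$
In particular, $\mathbf x(t)\to0$ and $u$ is bounded.
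2. If $\bar d=0$, the closed loop is PT-GUAS and $u(t)\to0$.
3. The exponent $n$ is optimal: for $F\equiv0$, no law (3) with gains $O(\mu^p)$, $p<n$, is prescribed-time convergent.

*Proof:* In (14) we have $R_l\le Y\delta_l^{-n}$, and $\delta_l^{-1}\le2\mu$ on $I_l$. The gain bound follows from (10) and (13). The estimates in Steps 1–4 are uniform over $\|\mathbf x(0)\|\le r$.

*Step 1: An a priori bound.* For $s\le1$, put $\tau=-\ln s$, $y_i=s^{i-1}x_i$ and $\phi=s^n(u+F)$. With primes denoting $d/d\tau$,
$$y_i'=-(i-1)y_i+y_{i+1}\quad(i<n),\qquad y_n'=-(n-1)y_n+\phi. \tag{16}$$
The linear part has the simple eigenvalues $0,-1,\dots,-(n-1)$, so its exponential is bounded. The sensors are bounded, and therefore $|\phi|\le C+\theta e^{-\tau}\|y\|$. Gronwall's inequality gives
$$\|y(\tau)\|\le C(1+\tau),\qquad s^nF\to0. \tag{17}$$
We shall also use the identity
$$\pi'=\frac{\phi}{(n-1)!},\qquad\text{where}\quad \pi=\sum_{i=1}^n\frac{y_i}{(i-1)!}. \tag{18}$$

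*Step 2: The nominal gain reaches a known set.* Let $[\tau_a,\tau_b]$ be the interval between sweeps $q-1$ and $q$. As $q\to\infty$, both $\tau_a$ and $\tau_b/\tau_a$ tend to infinity. On this interval,
$$\phi=-\lambda^nh_1(y_1)+o(1).$$
For large $q$ we thus have $|\phi|\le U$, and $\phi\operatorname{sign}y_1\le-\lambda^n/(2\nu)$ whenever $|y_1|\ge1$.

The variables $y_n,\dots,y_2$ form a cascade of stable first-order filters, each of gain at most one. By (17), for large $q$, their free response is at most one when $\tau\ge2\tau_a$. Hence, on $[2\tau_a,\tau_b]$,
$$|y_i|\le U+1\quad(i\ge2),\qquad |\pi-y_1|\le2U+2.$$
By (18), $|\pi|$ decreases at a rate bounded away from zero while $|\pi|\ge2U+3$. Since $|\pi(2\tau_a)|\le C(1+\tau_a)$ and $\tau_b/\tau_a\to\infty$, we get $|\pi(\tau_b)|\le2U+3$ for large $q$. Thus $\|y(\tau_b)\|\le Y$, which implies
$$E_{l_q}\le Y2^{nl_q}\le R_{l_q}. \tag{19}$$

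*Step 3: A sweep reaches the linear range.* Fix $q$ so large that (19) holds and
$$4\theta L\delta_{l_q}\le\varepsilon,\qquad l_q\ge\max\{Y,2\bar d/\varepsilon\},\qquad 2Ll_q\delta_{2l_q}\le r_h.$$
Extend the formula for $R_l$ in (14) to $l=2l_q$. Since $2^{-n}R_l\le R_{l+1}$, repeated use of Lemma 3(a) gives $E_l\le R_l$ throughout the sweep. In particular, $E_{2l_q}\le l_q$.

*Step 4: Later intervals preserve convergence.* For $l\ge2l_q$, put
$$P_l=\max\{2^{-n(l-2l_q)}l_q,\ 2\bar d/\varepsilon\}.$$
Then $2LP_l\delta_l\le r_h$ and $2^{-n}P_l\le P_{l+1}$. Lemma 3(b) applies both to the nominal gain and to every later sweep. By induction, $E_l\le P_l$ and
$$|u|\le LP_l,\qquad |\xi_j|\le LP_l\delta_l^j\quad\text{on }I_l.$$
Since $\delta_l\le s$ on $I_l$, this is (15) for $t\ge t_{2l_q}$. On the preceding compact interval, the state and input are uniformly bounded and $s$ is bounded below. Enlarging $C$ proves item 1.

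If $\bar d=0$, then $\|\dot{\mathbf x}\|\le C_T\|\mathbf x\|$ on each $[0,T]$ with $T<t_p$. Together with (15), this proves item 2.

*Step 5: Optimality.* For $F\equiv0$, identity (18) reads $\dot\pi=s^{n-1}u/(n-1)!$ on all of $[0,t_p)$. If the gains are $O(\mu^p)$ with $p<n$, the total variation of $\pi$ is bounded independently of the initial state. Convergence requires $\pi\to0$, which is impossible when $|\pi(0)|$ is large. ∎

**Remark 2.** The controller never detects whether a sensor is saturated. Each solution is captured by some sweep, and later sweeps preserve its convergence. The gradual increase of $\omega$ within a pulse keeps the input bounded when a later sweep acts on a small, persistently disturbed state. Unlike the sliding mode law in [1], the feedback is locally Lipschitz in the state and uses no known bound on $F$.

**Remark 3.** Theorems 2 and 3 establish what is achievable on $[0,t_p)$. Their constants are large, and their sampling or switching instants accumulate at $t_p$. The input is bounded along each solution, but not uniformly over all initial states, which (18) rules out for the pure chain. No robustness to measurement noise is claimed; see [10].

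## V. Conclusions

Saturated measurements satisfying Definition 2 suffice for global prescribed-time regulation of systems in canonical form, under matched uncertainties of affine growth. The feedback can be memoryless and linear in those measurements, and its gains can have the optimal exponent $n$. For three or more integrators, this cannot be achieved by inserting the saturated signals into a linear prescribed-time law with meromorphic gains. With memory, one saturated output suffices for every known, undisturbed, minimal single-input single-output linear plant. Mismatched uncertainties, and disturbances in the output feedback problem, are not covered here.
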